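# Minimax-Rate Bootstrap Bandwidth Selection for Smooth Semiparametric Generalized Regression Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately one can estimate the bandwidth that minimizes the exact mean squared error of a kernel M-estimator of single-index coefficients. The model, kernel and criterion are taken to be infinitely smooth, all moments are finite, trimming is smooth and does not vanish with the sample size, and the leading bias and variance constants are nonzero. The optimal bandwidth then has order $n^{-2/7}$, $n^{-1/5}$, $n^{-1/6}$ or $n^{-2/11}$, so no fixed rescaling of a resample bandwidth can recover it in all cases. A selector that extrapolates bootstrap moments in both the resample size and the bandwidth is shown to have relative error $n^{-1/2}$ in the first three cases and $n^{-9/22}$ in the fourth. Lower bounds for least squares with normal errors show that both rates are minimax. The estimator that uses the selected bandwidth attains the oracle risk to second order. The results are asymptotic, and the tuning constants are not intended for practical use.

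JEL Classification: C14

KEYWORDS: Bandwidth selection, single-index model, m-out-of-n bootstrap, extrapolation, minimax rate

## 1 Introduction

This paper is concerned with the choice of bandwidth for estimators such as those of Ichimura (1993) and Klein and Spady (1993), which minimize a criterion containing a Nadaraya–Watson estimate of an unknown link function. Over a wide range of bandwidths these estimators have the same limit distribution. A selector must therefore estimate a part of the risk that vanishes in the limit.

The closest earlier work is Goh (2009), who builds on a suggestion of Horowitz (2009). His main theorems state a two-term bias expansion at bandwidths of order $n^{-1/3}$ and assert that the m-out-of-n bootstrap reproduces it. He concludes that the bootstrap-optimal bandwidth, multiplied by $(m/n)^{1/3}$, is consistent for the optimal one. No rate is given for the selected bandwidth, and the risk of the estimator that uses it is not studied.

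The present paper makes four contributions.

1. The exact moments of the estimator are expanded to every order in $1/n$ and the bandwidth $h$.
2. Each coefficient of this expansion is estimated at the root-$n$ rate by extrapolating bootstrap moments. For any $\xi>0$, the procedure can be tuned to work with every base resample size between $n^\xi$ and $n$.
3. The resulting selector estimates the minimizer of the exact risk at the rate $n^{-1/2}$, or $n^{-9/22}$ in a boundary case, without knowing whether that case holds. The feasible estimator attains the oracle risk to second order, with no sample splitting.
4. Neither rate can be improved in the minimax sense, even for least squares with normal errors.

The assumptions differ from Goh's. They require derivatives and moments of all orders, and they replace his vanishing trimming by fixed weights or by weights based on a preliminary index, an idea of Delecroix et al. (2006). The selection results also need nonzero leading constants. Goh treats trimming as negligible, but for the estimator studied here his expansion and his exponent $1/3$ both fail. Nothing is claimed about his exact trimming scheme.

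Several other papers are related. Härdle et al. (1993) and Delecroix et al. (2006) select the index and bandwidth jointly, which targets the bandwidth best suited to the link. Xia et al. (2009) define an index-optimal bandwidth from a higher-order expansion of a local linear estimator. Xu et al. (2026) expand a residual-likelihood estimator about its smoothed population criterion under a Gaussian design, and choose among finitely many bandwidths by estimated leading covariance. The quadratic term in Theorem 1 below is the analogue of one studied for average derivatives by Powell and Stoker (1996) and Cattaneo et al. (2014, 2024). Minimax rates for bandwidth selection are known in density estimation (Hall and Marron, 1991; Jones et al., 1991; Fan and Marron, 1992). I know of no such result for the index-optimal bandwidth.

Extrapolation across resample sizes is due to Bickel and Yahav (1988); see also Bickel et al. (1997). Combining bandwidths to isolate terms of an expansion goes back at least to Schucany and Sommers (1977). The method proposed here uses both ideas.

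Section 2 defines the estimator and Section 3 states the results. Section 4 works out a design in which all four orders of the optimal bandwidth occur. Section 5 contains closing remarks, and the proofs are in the appendix.

## 2 Setup

Let $Z_i=(X_i^\top,Y_i)^\top$, $i=1,\dots,n$, be a random sample from a distribution $P$. Write $X=(X_0,V^\top)^\top$ with $V\in\mathbb R^d$, and put $\beta(\theta)=(1,\theta^\top)^\top$ and $U=X^\top\beta(\theta_0)$. The model is
$$E[Y|X]=G_0(U).\tag{1}$$
Let $f_0$ be the density of $U$ and let $\varepsilon=Y-G_0(U)$.

The denominator and numerator of the leave-one-out Nadaraya–Watson estimator form the vector
$$\hat\eta_i(\theta)=\frac1{n-1}\sum_{j\ne i}\kappa_h(Z_i,Z_j),\qquad \kappa_h(z,z')=\frac1hK\Big(\frac{(x-x')^\top\beta(\theta)}h\Big)\binom1{y'}.$$
The fitted value is $\Gamma(\hat\eta_i(\theta))$, where $\Gamma(\eta)$ is a smoothly truncated version of the ratio $\eta_2/\eta_1$. Given a criterion function $\rho$ and weights $w_1(x,t)=w_1(x)$ and $w_2(x,t)$, set
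$$\hat S_l(\theta,t)=\frac1n\sum_{i=1}^nw_l(X_i,t)\,\rho\big(Y_i,\Gamma(\hat\eta_i(\theta))\big),\qquad l=1,2.$$
The estimator is defined by
$$\hat t_n(h)=\arg\min_{\theta\in\Theta}\hat S_1(\theta),\qquad \hat\theta_n(h)=\arg\min_{\theta\in\Theta}\hat S_2(\theta,\hat t_n(h)),$$
with ties broken lexicographically. If $w_2$ does not depend on $t$, this is the usual estimator with fixed trimming. If $w_2(x,t)=\omega(x^\top\beta(t))$, trimming is based on the estimated index.

The population counterparts are
$$\eta_h(x,\theta)=E\kappa_h(z,Z),\qquad g_h=\Gamma(\eta_h),\qquad S_{l,h}(\theta,t)=E[w_l(X,t)\rho(Y,g_h(X,\theta))].$$
A subscript $0$ denotes their limits as $h\to0$. Primes on $\rho$ denote derivatives in its second argument, $\nabla$ is the gradient in $\theta$, and $w(x)=w_2(x,\theta_0)$.

## 3 Main Results

The following conditions are used.

**Assumption 1 (Data-generating process).** Model (1) holds. The vector $Z$ has a density $f_Z(x_0,v,y)$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure $\mu(dv,dy)$. The density is infinitely differentiable in $x_0$, and for all $k,l\ge0$,
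$$\int\sup_{x_0}(1+|z|)^k|\partial_{x_0}^lf_Z(z)|\,d\mu<\infty.$$

**Assumption 2 (Kernel function).** $K$ is a symmetric density in the Schwartz class.

**Assumption 3 (Trimming).**

1. $\Gamma$ is a $C^\infty$ map from $\mathbb R^2$ to an open interval $I$. It is constant outside a compact set and equals $\eta_2/\eta_1$ on an open set $\mathcal O\subset(0,\infty)\times\mathbb R$.
2. The weights are nonnegative and $C^\infty$ in $(x_0,t)$. They and each of their derivatives are bounded by polynomials in $|x|$, uniformly for bounded $t$.
3. There is a compact set $\mathcal U$ such that $w_1(x)=w(x)=0$ when $x^\top\beta(\theta_0)\notin\mathcal U$, and $(f_0(u),f_0(u)G_0(u))\in\mathcal O$ for $u\in\mathcal U$.

**Assumption 4 (Criterion function).** $\rho(y,\cdot)$ is $C^\infty$ on $I$. On compact subsets of $I$, it and each of its derivatives are bounded by polynomials in $|y|$. Moreover, $E[\rho'(Y,G_0(U))|X]=0$ on $\{U\in\mathcal U\}$.

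**Assumption 5 (Identifiability).** $\Theta$ is compact and contains $\theta_0$ in its interior. Both $S_{1,0}$ and $S_{2,0}(\cdot,\theta_0)$ are uniquely minimized over $\Theta$ at $\theta_0$, with positive definite Hessians. The second Hessian is denoted by $H$.

Assumption 1 allows $V$ and $Y$ to be discrete or unbounded. Assumption 4 covers least squares and, with $I=(0,1)$, the binary-choice likelihood. Root-$n$ consistency is not assumed.

The order of the smoothing bias depends on the condition
$$E[w(X)\rho''(Y,G_0(U))|X]\text{ is a function of }U.\tag{2}$$
Put $q=4$ if (2) holds and $q=2$ otherwise. With index-based trimming, (2) holds automatically for both criteria just mentioned.

Let $\xi=w(X)\rho'(Y,G_0(U))$ and $\bar\rho(u)=E[w(X)\rho''(Y,G_0(U))|U=u]$. With $v^{\otimes2}=vv^\top$, define
$$\Omega=\frac12\int_{\mathcal U}\int E\Big[(V_1-V_2)^{\otimes2}\big\{(\xi_1\varepsilon_2+\xi_2\varepsilon_1)K'(s)+\bar\rho(u)\varepsilon_1\varepsilon_2(K*K)'(s)\big\}^2\,\Big|\,U_1=U_2=u\Big]ds\,du.$$
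Write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $\|A_n\|_p\le C_{p,\epsilon}n^\epsilon a_n$ for all $p<\infty$ and $\epsilon>0$. Put $\varrho=n^{-1/2}+n^{-1}h^{-3/2}$.

**Theorem 1 (Quadratic Representation).** *Let Assumptions 1–5 hold. There are $h_0\in(0,1)$, vectors $\theta_h$ and centred functions $\psi_h$ such that $\theta_h$ and $\Sigma_h=E\psi_h(Z)^{\otimes2}$ are smooth and even on $[-h_0,h_0]$, and*
$$\theta_h=\theta_0+Bh^q+O(h^{q+2})$$
*for some vector $B$. For every $\lambda>5/2$, uniformly in $n^{-1/\lambda}\le h\le h_0$,*
$$\hat\theta_n(h)-\theta_h=\frac1n\sum_{i=1}^n\psi_h(Z_i)+W_n(h)+O_\prec\Big(\frac1{nh}+\frac\varrho{nh^{5/2}}\Big).$$
*Here $W_n(h)$ is a degenerate U-statistic of order two, and $n^2h^3\operatorname{Var}W_n(h)\to H^{-1}\Omega H^{-1}$ as $n\to\infty$ and $h\to0$. If $\Omega\neq0$, the estimator is not asymptotically linear at $h\propto n^{-1/3}$.*

*Proof.* Appendix A.2.

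The selection results need one more condition.

**Assumption 6 (Nondegeneracy).** $\Sigma_0$ is positive definite, $B\ne0$ and $\Omega\ne0$.

As in Goh (2009), performance is measured by the Mahalanobis risk
$$R_n(h)=nE\big[(\hat\theta_n(h)-\theta_0)^\top\Sigma_0^{-1}(\hat\theta_n(h)-\theta_0)\big].$$
Define $a\in\mathbb R$ and $b,\nu>0$ by
$$\operatorname{tr}(\Sigma_0^{-1}\Sigma_h)=d+ah^2+O(h^4),\qquad b=B^\top\Sigma_0^{-1}B,\qquad\nu=\operatorname{tr}(\Sigma_0^{-1}H^{-1}\Omega H^{-1}).$$
Put $e_n(h)=nh^{2q}+(nh^3)^{-1}$, and fix $\alpha\in[1/3,2/5)$.

**Theorem 2 (Higher-Order Asymptotics).** *Let Assumptions 1–5 hold and let $\Pi$ be a polynomial on $\mathbb R^d$.*

1. *There are functions $c_k(z,h)$, $k\ge0$, with $c_0=\Pi(\theta_h)$, such that $h\mapsto h^{\lfloor5k/2\rfloor}c_k(\cdot,h)$ is a $C^\infty$ map from $[0,h_0]$ to $L^2(P)$. For every $J\ge0$ and $\lambda>5/2$, uniformly in $n^{-1/\lambda}\le h\le h_0$,*
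$$\Big\|E[\Pi(\hat\theta_n(h))|Z_1]-\sum_{k=0}^Jn^{-k}c_k(Z_1,h)\Big\|_2\le C(nh^\lambda)^{-J-1}.\tag{3}$$
*Write $c_{kj}(z)$ for the coefficient of $h^j$ in the expansion of $c_k(z,h)$ at zero, and $c_{kj}=Ec_{kj}(Z)$.*

2. *Let Assumption 6 hold as well, and let $R_{kj}$ denote $c_{kj}$ for $\Pi(\theta)=(\theta-\theta_0)^\top\Sigma_0^{-1}(\theta-\theta_0)$. Then $R_{10}=d$, $R_{0,2q}=b$ and $R_{2,-3}=\nu$, and $R_{12}=a$ if $q=4$. Apart from $R_{10}$, the coefficients vanish outside*
$$\mathcal I_\infty=\{(0,j):j\ge2q\}\cup\{(1,j):j\ge q/2\}\cup\{(k,j):k\ge2,\ j\ge2-5k/2\}.$$
*Uniformly in $n^{-\alpha}\le h\le h_0$,*
$$R_n(h)=d+ah^2+bnh^{2q}+\frac\nu{nh^3}+O\Big(\Big(h^{1/2}+\frac1{nh^{5/2}}\Big)e_n(h)\Big).\tag{4}$$

*Proof.* Appendix A.3.

Let $h_{n,opt}$ be any point of $[n^{-\alpha},h_0]$ at which $R_n$ is within $n^{-3}$ of its infimum over that interval. Any exact minimizer qualifies.

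**Corollary 1 (Optimal Bandwidth).** *Let Assumptions 1–6 hold and let $h_0$ be small enough. Then $|R_n(h_{n,opt})-d|\asymp e_n(h_{n,opt})$, and $h_{n,opt}$ behaves as follows.*

| Case | $h_{n,opt}\sim$ | $e_n(h_{n,opt})\asymp$ |
|---|---|---|
| $q=2$ | $(3\nu/(4b))^{1/7}n^{-2/7}$ | $n^{-1/7}$ |
| $q=4,\ a>0$ | $(3\nu/(2a))^{1/5}n^{-1/5}$ | $n^{-2/5}$ |
| $q=4,\ a<0$ | $(-a/(4b))^{1/6}n^{-1/6}$ | $n^{-1/3}$ |
| $q=4,\ a=0$ | $(3\nu/(8b))^{1/11}n^{-2/11}$ | $n^{-5/11}$ |

*Proof.* Appendix A.4.

It follows that $h_{m,opt}(m/n)^{1/3}/h_{n,opt}\to0$ when $m\to\infty$ and $m/n\to0$. Changing the exponent does not solve the problem when $q=4$, because the right exponent depends on the unknown sign of $a$.

This paper therefore estimates the coefficients $c_{kj}$ themselves. Let $\hat\theta_m^*(h)$ be the estimator computed from $m$ observations drawn with replacement from the sample, and let
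$$M^*(m,h)=E^*\Pi(\hat\theta_m^*(h))$$
be its exact bootstrap moment. Fix $\gamma>0$ and an integer $J\ge1/\gamma$, and put $h_*=n^{-\gamma}$. The estimate $\hat c_{kj}$ is obtained in two steps.

1. For each $h\in\{h_*,2h_*,\dots,(J+1)h_*\}$, interpolate $M^*(m',h)$ at $m'=m,2m,\dots,(J+1)m$ by a polynomial of degree $J$ in $1/m'$. Let $\hat c_k(h)$ be the coefficient of $m'^{-k}$.
2. Interpolate $h^{3k+3}\hat c_k(h)$ at these bandwidths by a polynomial of degree $J$ in $h$. Let $\hat c_{kj}$ be the coefficient of $h^{j+3k+3}$.

**Theorem 3 (Higher-Order Asymptotics for the Extrapolated Bootstrap).** *Let Assumptions 1–5 hold. Fix $k\ge0$ and $j\ge-5k/2$, and suppose that $\gamma(j_++31k+62)<1/2$, where $j_+=\max(j,0)$. Then, uniformly in $n^{31\gamma}\le m\le n$,*
$$\Big\|\sqrt n(\hat c_{kj}-c_{kj})-\frac1{\sqrt n}\sum_{i=1}^n\big(c_{k+1,j}(Z_i)-c_{k+1,j}\big)\Big\|_2\to0.$$

*Proof.* Appendix A.5.

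To define the selector, let $\hat\mu_{kj}$ and $\hat N_{kj}$ be these estimates for the entries of $\theta$ and of $\theta\theta^\top$. For $(k,j)\ne(0,0)$ set
$$\hat M_{kj}=\hat N_{kj}-\hat\mu_{00}\hat\mu_{kj}^\top-\hat\mu_{kj}\hat\mu_{00}^\top,\qquad\hat R_{kj}=\operatorname{tr}(\hat M_{10}^-\hat M_{kj}),$$
where the superscript denotes the Moore–Penrose inverse. Let
$$\mathcal I=\{(k,j)\in\mathcal I_\infty:k\le5,\ j\le12\},\qquad\mathcal H_n=[n^{-1/3},n^{-1/(2q)}].$$
The selected bandwidth is
$$\hat h_n=\arg\min_{h\in\mathcal H_n}\sum_{(k,j)\in\mathcal I}\hat R_{kj}\,n^{1-k}h^j.\tag{5}$$
This rule uses $q$, but it needs neither the sign of $a$ nor a pilot estimate of $\theta_0$.

Fix $\theta_0$, $q$ and the estimator. Call a family of distributions *regular* if Assumptions 1–6 hold uniformly over it. This means that the integrals in Assumption 1 have common bounds, the minima in Assumption 5 are uniformly separated, and $b$, $\nu$ and the eigenvalues of $\Sigma_0$ and of the Hessians are bounded away from zero. A single distribution satisfying Assumptions 1–6 is a regular family. Relative error is measured by the metric
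$$\operatorname{err}(h,h')=\min\{1,|\log(h/h')|\}.$$

**Theorem 4 (Accuracy of the Selected Bandwidth).** *Let $\gamma\le1/500$ and $n^{31\gamma}\le m\le n$. Put*
$$r_n=n^{-1/2}\quad\text{if }q=2,\qquad r_n=\frac{n^{-1/2}}{|a|+n^{-1/11}}\quad\text{if }q=4.$$
*The following hold uniformly over any regular family, for $h_0$ small enough and $n$ large enough.*

1. $\|\operatorname{err}(\hat h_n,h_{n,opt})\|_2\le Cr_n$.
2. *For every $\epsilon>0$,*
$$\Big|nE\big[(\hat\theta_n(\hat h_n)-\theta_0)^\top\Sigma_0^{-1}(\hat\theta_n(\hat h_n)-\theta_0)\big]-R_n(h_{n,opt})\Big|\le C_\epsilon n^\epsilon r_n\sqrt{e_n(h_{n,opt})}.$$
*The right side is $O(n^{\epsilon-2/11}e_n(h_{n,opt}))$.*

*Proof.* Appendix A.6.

For a fixed distribution, $r_n\asymp n^{-1/2}$ unless $q=4$ and $a=0$, in which case $r_n=n^{-9/22}$. By part 2 and Corollary 1, the cost of selection is polynomially smaller than the second-order term of the oracle risk. The last theorem shows that neither rate can be improved. Its infima are over all measurable selectors.

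**Theorem 5 (Lower Bounds).** *Let $\rho(y,g)=(y-g)^2/2$.*

1. *Let $\{P_s:1\le s\le2\}$ be a regular family in which $G_0$ and the law of $X$ are fixed and $\varepsilon|X\sim N(0,s^2\sigma^2(X))$. Then*
$$\liminf_n\ n^{1/2}\inf_{\tilde h}\sup_sE_s\operatorname{err}(\tilde h,h_{n,opt}(P_s))>0.$$
2. *There are a regular family $\{P_s:0\le s\le1\}$ with $q=4$ and a point $s_0\in(0,1)$ such that $a(P_s)=O(|s-s_0|)$ and*
$$\liminf_n\ n^{9/22}\inf_{\tilde h}\sup_{|s-s_0|\le n^{-1/11}}E_s\operatorname{err}(\tilde h,h_{n,opt}(P_s))>0.$$

*Proof.* Appendix A.8.

Because Theorem 4 is uniform, the selector (5) attains the bound in part 2. It attains the bound in part 1 whenever $q=2$ or $a\ne0$.

## 4 Analytical Evidence

This section gives a design in which the constants can be computed. Let $d=1$ and $\theta_0=0$. Let $U$ and $T$ be independent standard normal variables, and set
$$X=(U,\ U+T)^\top,\qquad Y|X\sim N(U,\sigma^2(U)),$$
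where $\sigma^2$ is smooth, positive and constant outside a compact set. Use least squares and the Gaussian kernel. Let $\omega$ be smooth, positive on $(1,2)$ and zero elsewhere. Take $w_1(x)=\omega(x_0)$ and $w_2(x,t)=\omega(x_0+tv)$, and choose $\Gamma$ to satisfy Assumption 3 with $\mathcal U=[1,2]$.

**Proposition 1.** *This design satisfies Assumptions 1–6 with $q=4$, and*
$$B=\frac{2E[U^2\omega(U)]}{E\omega(U)},\qquad a=a_0+\frac{2E[\sigma^2(U)U\omega(U)\omega'(U)]}{E[\sigma^2(U)\omega^2(U)]},$$
*where $a_0$ does not depend on $\sigma$. Each of the cases $a>0$, $a=0$ and $a<0$ occurs for some $\sigma$. If $w_2$ is replaced by $\omega(x_0)\omega(v-x_0)$, then Assumptions 1–6 hold with $q=2$.*

*Proof.* Appendix A.7.

With the regressors, the link and the estimator held fixed, the variance function alone can therefore move the optimal bandwidth among the orders $n^{-1/5}$, $n^{-2/11}$ and $n^{-1/6}$.

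## 5 Conclusion

This paper has determined the minimax rates for estimating the risk-minimizing bandwidth of a single-index M-estimator, under infinite smoothness, non-vanishing trimming and nondegeneracy. The ordinary bootstrap attains these rates when its moments are extrapolated in the resample size and the bandwidth.

The constants were chosen to keep the proofs short. Theorem 4 requires $J\ge500$, so rule (5) is not recommended for samples of moderate size. Low-order versions, finite smoothness and vanishing trimming are not treated here.

## A Appendix

The constants in all bounds depend on $P$ only through the quantities that define a regular family. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. By Markov's inequality, $A_n\prec a_n$ implies that $|A_n|\le n^\epsilon a_n$ on an overwhelming event.

### A.1 Lemmas

Call a function $F(z_1,\dots,z_r;\theta,t,h)$ *tame* if two conditions hold. First, it is $C^\infty$ in $(\theta,t,h)$ and in the coordinates $x_0$ of its arguments. Second, it and each such derivative are bounded by polynomials in the $|z_i|$, uniformly for bounded $(\theta,t)$ and $|h|\le1$.

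Call $L(s;z,z';\theta,t,h)$ *rapid* if the same holds with derivatives in $s$ included and after multiplication by any power of $s$, uniformly in $s$. A *local kernel* is a function of the form
$$F(z,z')=h^{-1}L\big((x-x')^\top\beta(\theta)/h;z,z'\big)+F_0(z,z'),\qquad h>0,$$
with $L$ rapid and $F_0$ tame. The symbol $\mathcal D$ denotes any finite product, possibly empty, of the operators $h\partial_\theta$, $\partial_t$ and $h\partial_h$.

**Lemma 1.** *Let $F,F_1,F_2$ be local kernels.*

1. *$\mathcal DF$, $hF_1F_2$ and the product of $F$ with a tame function are local kernels.*
2. *$EF(z,Z)$ and $EF(Z,z)$ extend to tame functions. For $p\ge1$, both $E|F(z,Z)|^p$ and $E|F(Z,z)|^p$ are at most $h^{1-p}$ times a polynomial in $|z|$.*
3. *$E[F_1(Z,z)F_2(Z,z')]$ is a local kernel.*

*Proof.* Part 1 follows from the chain and product rules.

For part 2, let $z''$ be the variable of integration and substitute
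$$x_0''=x_0+(v-v'')^\top\theta+hs'.\tag{6}$$
The Jacobian is $h$. Each derivative of the new integrand is bounded by the product of a rapidly decreasing function of $s'$, a polynomial in $(|z|,|v''|,|y''|)$, and a finite sum of terms $\sup_{x_0''}|\partial^l_{x_0}f_Z(z'')|$. Assumption 1 thus permits differentiation under the integral and gives the stated bounds.

For part 3, the terms containing a tame summand are tame by the same argument. With $s=(x-x')^\top\beta(\theta)/h$, the remaining term is
$$h^{-1}\iint L_1(s';z'',z)L_2(s'+s;z'',z')f_Z(z'')\,ds'\,d\mu.$$
The integral is rapid because $|s|\le|s'|+|s'+s|$. ∎

**Lemma 2.** *Let $nh\ge1$ and $p\ge2$. Suppose that $F(z_1,\dots,z_r)$ has mean zero in each argument. Suppose also that, for $p'\in\{2,p\}$, $E|F(z_1,\dots,z_{r-1},Z)|^{p'}$ is at most $hA^{p'}$ times a fixed polynomial in the $|z_i|$. Then the sum over distinct indices satisfies*
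$$\Big\|\sum F(Z_{i_1},\dots,Z_{i_r})\Big\|_p\le CAn^{r/2}h^{1/2}.$$

*Proof.* By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the norm is at most a constant times the norm of the same sum with an independent sample in each argument. For independent centred variables, Rosenthal's inequality states that
$$E\Big|\sum\zeta_i\Big|^p\le C\Big\{\Big(\sum E\zeta_i^2\Big)^{p/2}+\sum E|\zeta_i|^p\Big\}\le C'n^{p/2-1}\sum E|\zeta_i|^p.$$
Apply the weaker bound conditionally to each of the first $r-1$ indices, and the stronger bound to the last. The result is $Cn^{(r-1)/2}A\{(nh)^{1/2}+(nh)^{1/p}\}$. ∎

The next lemma applies to both criteria, so the subscript $l$ is dropped. Let $\phi(z,\eta)=w_l(x,t)\rho(y,\Gamma(\eta))$. Its derivatives are polynomially bounded in $z$, uniformly in $\eta$. Let $\phi^{(r)}(z)$ be its $r$th derivative in $\eta$ at $\eta_h(x,\theta)$, and put $\bar\kappa(z,z')=\kappa_h(z,z')-\eta_h(x,\theta)$. Define
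$$\ell(z)=\phi^{(0)}(z)-S_h+E\phi^{(1)}(Z)[\bar\kappa(Z,z)],\tag{7}$$
$$Q(z,z')=\phi^{(1)}(z)[\bar\kappa(z,z')]-E\phi^{(1)}(Z)[\bar\kappa(Z,z')]+\tfrac12E\phi^{(2)}(Z)[\bar\kappa(Z,z),\bar\kappa(Z,z')].$$
By Lemma 1, the functions $\eta_h$, $\phi^{(r)}$, $S_h$ and $\ell$ are tame. They are even in $h$, by (6) and the symmetry of $K$. The function $\ell$ is centred, and $Q$ is a local kernel with mean zero in each argument.

**Lemma 3.** *Let $nh^2\ge1$. There is a tame function $s_1(\theta,t,h)$ such that*
$$\hat S-S_h=\frac1n\sum_i\ell(Z_i)+\frac1{n(n-1)}\sum_{i\ne j}Q(Z_i,Z_j)+\frac{s_1}{(n-1)h}+\mathcal R,\tag{8}$$
*where $\|\mathcal{DR}\|_p\le C(nh)^{-3/2}$. Every derivative of the first term is $O(n^{-1/2})$ in $L^p$, and $\mathcal D$ applied to the second term is $O(n^{-1}h^{-1/2})$ in $L^p$.*

*In the sense of $\prec$, these bounds also hold for suprema over $(\theta,t)\in\Theta^2$ and bandwidths in $[h/2,h]$. In particular,*
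$$\sup|\partial_\theta^k\partial_t^l(\hat S-S_h)|\prec n^{-1/2}+n^{-1}h^{-k-1/2}.\tag{9}$$

*Proof.* Put $\Delta_i=\hat\eta_i-\eta_h(X_i,\theta)$. Lemma 1 and Rosenthal's inequality, applied conditionally on $Z_i$, give $\|\mathcal D\Delta_i\|_p\le C(nh)^{-1/2}$. Taylor's formula with integral remainder and Hölder's inequality then give, for every $N$,
$$\hat S=\sum_{r=0}^N\frac1{r!\,n}\sum_i\phi^{(r)}(Z_i)[\Delta_i^{\otimes r}]+\mathcal R_N,\qquad\|\mathcal{DR}_N\|_p\le C(nh)^{-(N+1)/2}.\tag{10}$$
Take $N=2$. The terms $r=0,1$ produce $S_h$, the average of $\ell$, and the first two parts of $Q$.

The term $r=2$ is
$$\frac1{2n(n-1)^2}\sum_i\sum_{j,k\ne i}G(Z_i,Z_j,Z_k),\qquad G(z,z',z'')=\phi^{(2)}(z)[\bar\kappa(z,z'),\bar\kappa(z,z'')].$$
Its part with $j=k$ is $1/((n-1)h)$ times a U-statistic with a local kernel. Let $s_1$ be the mean of that U-statistic. Its linear and degenerate Hoeffding components are $O(n^{-1/2})$ and $O(n^{-1}h^{-1/2})$ by Lemmas 1 and 2, so their contributions belong to $\mathcal R$.

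For $j\ne k$, write $G=\bar G+(G-\bar G)$, where $\bar G(z',z'')=EG(Z,z',z'')$. The kernel $\bar G$ gives the last part of $Q$, up to $O(n^{-2}h^{-1/2})$. The kernel $G-\bar G$ satisfies Lemma 2 with $r=3$ and $A=h^{-2}$, so it contributes $O((nh)^{-3/2})$. The bound for the sum of $Q$ is Lemma 2 with $r=2$ and $A=h^{-1}$. All of these bounds survive an application of $\mathcal D$, which preserves both degeneracy and the class of local kernels.

For the suprema, cover the parameter set by $O(h^{-2d})$ cubes with sides of order $h$. For $p>2d+1$, the Sobolev inequality bounds the $p$th moment of the supremum on each cube by the $p$th moments of the function and of $h$ times its first derivatives. Summing over the cubes costs a factor $Ch^{-2d/p}$ in $L^p$, which is at most $Cn^\epsilon$ for large $p$. Finally, (9) follows because $(nh)^{-1}\le n^{-1/2}$ and $(nh)^{-3/2}\le n^{-1}h^{-1/2}$. ∎

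For a pair of criteria $S=(S_1,S_2)$, put $\vartheta=(t,\theta)$ and $\Psi_S(\vartheta)=(\nabla S_1(t),\nabla S_2(\theta,t))$. Let $\vartheta_0=(\theta_0,\theta_0)$.

**Lemma 4.** *There are $\delta_0,c>0$ and a ball $\mathcal B$ about $\vartheta_0$ with the following property. If $S$ is within $\delta_0$ of $(S_{1,0},S_{2,0})$ in $C^2(\Theta^2)$, then its two-step minimizer is the unique zero of $\Psi_S$ in $\mathcal B$. On $\mathcal B$, the Jacobian of $\Psi_S$ has a uniformly bounded inverse and*
$$|\Psi_S(\vartheta)-\Psi_S(\vartheta')|\ge c|\vartheta-\vartheta'|.$$

*Proof.* The Jacobian $\mathcal J_0$ of the limiting map at $\vartheta_0$ is block triangular with positive definite diagonal blocks. Choose $\mathcal B$ inside $\Theta^2$, and then $\delta_0$, so that $\|\partial\Psi_S-\mathcal J_0\|\le1/(2\|\mathcal J_0^{-1}\|)$ on $\mathcal B$. This gives the last assertions. After reducing $\delta_0$, Assumption 5 and uniform continuity place every two-step minimizer in the interior of $\mathcal B$, where it is a zero of $\Psi_S$. ∎

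### A.2 Proof of Theorem 1

Write $\Psi_h=(\Psi_{1,h},\Psi_{2,h})$ and $\hat\Psi$ for the maps belonging to the population and sample criteria. For small $h_0$, the population criteria are within $\delta_0/2$ of their limits. By Lemma 4 and the implicit function theorem, $\Psi_h$ has a zero $\vartheta_h=(t_h,\theta_h)$ that is smooth and even in $h$. Hence $\vartheta_h-\vartheta_0=O(h^2)$. Let $\mathcal J_h=\partial\Psi_h(\vartheta_h)$.

Since $w_2\ge0$, the derivative $\partial_tw_2(x,\theta_0)$ vanishes wherever $w(x)$ does. Assumption 4 therefore gives
$$\partial_t\Psi_{2,0}(\vartheta_0)=0.\tag{11}$$
Thus $\mathcal J_0$ is block diagonal, and $\theta_h-\theta_0=-H^{-1}\Psi_{2,h}(\vartheta_0)+O(h^4)$.

Suppose that (2) holds. By (6) and (1),
$$\nabla\eta_0(x,\theta_0)=\partial_u\big\{(1,G_0(u))^\top f_0(u)(v-E[V|U=u])^\top\big\},$$
with $v$ held fixed. For $u\in\mathcal U$ it follows that $\nabla g_0(x,\theta_0)=G_0'(u)(v-E[V|U=u])$. Also $g_h(x,\theta_0)=G_0(u)+h^2b_0(u)+O(h^4)$ on $\mathcal U$, for some function $b_0$. With $\rho'$ and $\rho''$ evaluated at $(Y,G_0(U))$,
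$$\Psi_{2,h}(\vartheta_0)=E[w\rho'\nabla g_h]+h^2E[w\rho''b_0(U)\nabla g_0]+O(h^4).$$
The first term vanishes by Assumption 4 and the second by (2). Together with evenness, this proves the expansion of $\theta_h$.

Let $\hat\vartheta=(\hat t_n,\hat\theta_n)$. By (9), Lemma 4 applies to the sample criteria on an overwhelming event. Since $\Theta$ is bounded,
$$|\hat\vartheta-\vartheta_h|+|\hat\Psi(\vartheta_h)|\prec\varrho,\qquad\sup_{\mathcal B}|\partial\hat\Psi-\partial\Psi_h|\prec n^{-1/2}+n^{-1}h^{-5/2}.\tag{12}$$
Expanding $\hat\Psi(\hat\vartheta)=0$ gives
$$\hat\vartheta-\vartheta_h=-\mathcal J_h^{-1}\hat\Psi(\vartheta_h)+O_\prec\big(\varrho(n^{-1/2}+n^{-1}h^{-5/2})\big).$$
Now insert (8). Let $\psi_h$ be the last $d$ coordinates of $-\mathcal J_h^{-1}(\nabla\ell_1,\nabla\ell_2)$ at $\vartheta_h$, and define $W_n$ in the same way from the sums of $Q_1$ and $Q_2$. The representation follows because $\varrho n^{-1/2}\le2/(nh)$ and $h^{-1}(nh)^{-3/2}\le\varrho/(nh^{5/2})$.

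By (11), only $Q_2$ contributes to the limiting variance of $W_n$. Let $L$ be its rapid part. Then $\nabla Q_2$ equals $h^{-2}(v-v')\partial_sL$ plus a local kernel, and the latter has $L^2$ norm $O(h^{-1/2})$. At $h=0$, $\vartheta=\vartheta_0$ and $u_1=u_2=u\in\mathcal U$,
$$L(s;z_1,z_2)=\frac{\xi_1\varepsilon_2K(s)+\frac12\bar\rho(u)\varepsilon_1\varepsilon_2(K*K)(s)}{f_0(u)},$$
and $L=0$ for $u\notin\mathcal U$. Here the derivative of $\Gamma$ in the direction $(1,y)$ is $\varepsilon/f_0$, and the term of $\phi^{(2)}$ containing $\rho'$ has conditional mean zero.

The variance of the average of $\nabla Q_2$ is
$$\frac{E\{\nabla Q_2(Z_1,Z_2)+\nabla Q_2(Z_2,Z_1)\}^{\otimes2}}{2n(n-1)}.$$
Substitution (6) and dominated convergence show that $n^2h^3$ times this quantity tends to $\Omega$.

Finally, suppose that the estimator had a centred, square-integrable influence function $\psi$ at $h\propto n^{-1/3}$. Then $n^{-1/2}\sum(\psi_h-\psi)(Z_i)+\sqrt nW_n$ would tend to zero in probability. Its square is uniformly integrable, so it would tend to zero in $L^2$. Its two terms are orthogonal, which forces $\Omega=0$. ∎

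### A.3 Proof of Theorem 2

*Step 1: polynomial approximation.* This step adapts the classical inversion of a score equation, as in Bhattacharya and Ghosh (1978). Fix $N$. By (9) and (12), the following hold on an overwhelming event, with $\tau=h$ and $\delta=n^{-\zeta}$ for some $\zeta>0$ that depends only on $\lambda$:
$$\begin{gathered}\hat\Psi(\hat\vartheta)=0,\qquad|\hat\vartheta-\vartheta_h|+|\hat\Psi(\vartheta_h)|\le\delta\tau,\qquad|\partial\hat\Psi(\vartheta_h)-\mathcal J_h|\le\delta,\\ \sup_{\mathcal B}|\partial^k\hat\Psi|\le C\tau^{1-k}\quad(2\le k\le N+1).\end{gathered}\tag{13}$$
Put $A_k=\tau^{k-1}\partial^k\hat\Psi(\vartheta_h)/k!$ and
$$\Phi(u)=-\mathcal J_h^{-1}\Big\{A_0+(A_1-\mathcal J_h)u+\sum_{k=2}^NA_k[u^{\otimes k}]\Big\}.$$
The vector $\hat u=(\hat\vartheta-\vartheta_h)/\tau$ satisfies $\hat u=\Phi(\hat u)+O(\delta^{N+1})$. For large $n$, the map $\Phi$ sends a ball of radius $C'\delta$ about zero into itself and has Lipschitz constant $O(\delta)$ there. Hence its $N$th iterate satisfies $\hat u=\Phi^N(0)+O(\delta^{N+1})$.

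The vector $\tau\Phi^N(0)$ does not depend on $\tau$. It is a polynomial in the derivatives $\partial^k\hat\Psi(\vartheta_h)$, with coefficients that are polynomial in $\mathcal J_h$ and $\mathcal J_h^{-1}$. Its $L^p$ norms grow at most polynomially in $n$, so the exceptional event is negligible.

Given $A$, first choose $N$ large. Then replace $\hat S_1$ and $\hat S_2$ by the Taylor polynomials (10) of sufficiently high order. This yields a statistic $T_n$ with $\|\Pi(\hat\theta_n)-T_n\|_2\le Cn^{-A}$.

*Step 2: powers of $1/n$.* Multiply out $T_n$ and group the terms by the pattern of coincidences among their indices. Then $T_n$ is a finite sum of terms
$$n^{-r_1}(n-1)^{-r_2}\sum_{\text{distinct}}F(Z_{i_1},\dots,Z_{i_r};h),\qquad r\le r_1+r_2.$$
Each $F$ is free of $n$. It is the product of an integer power of $h$, a function that is tame on $|h|\le h_0$, and finitely many factors
$$K^{(l)}\big((x_i-x_j)^\top\beta(\theta)/h\big),\qquad\theta\in\{t_h,\theta_h\}.\tag{14}$$
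With $(n)_r$ denoting the falling factorial, the conditional expectation of the sum given $Z_1=z$ is
$$(n-1)_rEF+(n-1)_{r-1}\sum_{i=1}^rE[F(Z_1,\dots,Z_r)|Z_i=z].$$
The resulting multipliers are rational functions of $n$ that are bounded at infinity. Expanding them far enough in $1/n$ gives
$$\Big\|E[\Pi(\hat\theta_n)|Z_1]-\sum_{k\le\bar k}n^{-k}c_k(Z_1,h)\Big\|_2\le Cn^{-A}\qquad\text{for all }n\ge h^{-\lambda}.\tag{15}$$
Bounded values of $n$ are covered by enlarging $C$.

*Step 3: size of the coefficients.* Put $n_h=\lceil h^{-\lambda}\rceil$. Since $\Pi$ is bounded on $\Theta$, the polynomial in (15) has bounded $L^2$ norm at $n=n_h,2n_h,\dots,(\bar k+1)n_h$. Inverting a fixed Vandermonde matrix gives
$$\|c_k(\cdot,h)\|_2\le Ch^{-\lambda k}.\tag{16}$$
Take $A=J+1$ and discard the terms with $k>J$. This proves (3). Letting $n\to\infty$ at fixed $h$ shows that $c_0,\dots,c_J$ do not depend on the choices made, and that $c_0=\Pi(\theta_h)$.

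*Step 4: smoothness in $h$.* Each factor (14) has the form
$$K^{(l)}\big((u_i-u_j)/h+(v_i-v_j)^\top\chi(h)\big),$$
where $\chi(h)$ is $(t_h-\theta_0)/h$ or $(\theta_h-\theta_0)/h$. Both functions are smooth.

Join $i$ and $j$ by an edge whenever such a factor occurs. In each connected component choose a spanning tree and a root, taking the conditioned variable as the root of its component. For every other vertex substitute $u_j=u_{\rm root}+hs_j$, and put $s_{\rm root}=0$. The factors become $K^{(l)}(s_i-s_j+(v_i-v_j)^\top\chi(h))$.

These factors and their $h$-derivatives decrease faster than any power of $|s_i-s_j|$, up to polynomial factors in $|v_i|$ and $|v_j|$. The tree edges therefore give rapid decrease in all the $s_j$. The tame factor and the densities of the non-root variables are smooth in $h$, and are dominated as in Lemma 1. Hence $h^{N'}c_k(z,h)$ is tame for some integer $N'$.

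By (16), which holds for every $\lambda>5/2$, the Taylor coefficients of this function of order below $N'-5k/2$ vanish in $L^2(P)$. This completes part 1.

*Step 5: the coefficients of the risk.* Let $M_k(h)$ be the matrix $Ec_k(Z,h)$ for $\Pi=(\theta-\theta_0)^{\otimes2}$. Since $M_0(h)=(\theta_h-\theta_0)^{\otimes2}$, the claims for $k=0$ follow from Theorem 1.

Next take $n=\lceil h^{-20}\rceil$. Theorem 1 gives
$$nE(\hat\theta_n-\theta_h)=O(n^\epsilon/h),\qquad nE(\hat\theta_n-\theta_h)^{\otimes2}=\Sigma_h+O(h^4).$$
Comparison with (3) for $J=1$ and $\lambda=3$ gives $M_1(h)=\Sigma_h+O(h^{q-1-20\epsilon})$. Both $M_1(h)$ and $\Sigma_h$ have expansions in integer powers of $h$, so
$$M_1(h)=\Sigma_h+O(h^{q-1}).\tag{17}$$
This proves the claims for $k=1$.

Finally take $h=n^{-\alpha'}$, with $\alpha'\in(1/3,2/5)$ irrational. Then $W_n$ dominates in Theorem 1, and $R_n(h)\sim\nu/(nh^3)$. By part 1, $R_n(h)$ also has the asymptotic series $\sum R_{kj}n^{1-k-\alpha'j}$. Its exponents are distinct, and only finitely many exceed any given number. Its leading nonzero term must therefore be $\nu n^{-1+3\alpha'}$.

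Hence $R_{2,-3}=\nu$, and every nonzero $R_{kj}$ satisfies $k-2+\alpha'(j+3)\ge0$. Letting $\alpha'\uparrow2/5$ gives $j\ge2-5k/2$.

To obtain (4), apply (3) with $\lambda<1/\alpha$ and $J$ large, and use
$$e_n(h)\ge2h^{q-3/2},\qquad n^{1-k}h^{2-5k/2}=(nh^3)^{-1}(nh^{5/2})^{2-k}.\tag{18}$$
∎

### A.4 Proof of Corollary 1

Outside $\mathcal H_n$ we have $e_n(h)\ge1$. By (4), for small $h_0$ and large $n$, the excess $R_n(h)-d$ is bounded below there by a positive constant. Its infimum over $\mathcal H_n$ is at most $o(1)$. Thus $h_{n,opt}\in\mathcal H_n$.

On $\mathcal H_n$, Theorem 2 gives $R_n-d=\bar R+O(n^{-3})$. Here $\bar R(h)=\sum R_{kj}n^{1-k}h^j$ is a sum over a fixed finite subset of $\mathcal I_\infty$ containing $\mathcal I$. Put
$$D(h)=\bar R'(h)/h,\qquad\Lambda(h)=e_n(h)/h^2.$$
By (18), every monomial other than $h^2$, $nh^{2q}$ and $(nh^3)^{-1}$ is $o(e_n(h))$, uniformly on $\mathcal H_n$. Therefore
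$$D(h)=2a+2qb\,nh^{2q-2}-\frac{3\nu}{nh^5}+o(\Lambda(h)),\qquad hD'(h)\ge c\Lambda(h).\tag{19}$$
When $q=2$, the constant term is itself $o(\Lambda)$.

At the endpoints of $\mathcal H_n$ we have $\Lambda\to\infty$, with $D\le-c\Lambda$ on the left and $D\ge c\Lambda$ on the right. Hence $D$ has a unique zero $\bar h$. Solving (19) gives the expressions in the table for $\bar h$.

Integrating (19) gives
$$\bar R(h)-\bar R(\bar h)\ge c\,e_n(\bar h)\operatorname{err}(h,\bar h)^2.$$
Since $e_n\ge n^{-5/11}$, it follows that
$$\operatorname{err}(h_{n,opt},\bar h)\le C/n.\tag{20}$$

The claim about $R_n(h_{n,opt})-d$ follows from (4). Cancellation is possible only when $q=4$ and $a<0$, and in that case $a\bar h^2+bn\bar h^8\sim-3bn\bar h^8$. ∎

For later use, (19) also gives, uniformly over a regular family,
$$\Lambda(\bar h)\ge c\quad(q=2),\qquad\Lambda(\bar h)\ge c(|a|+n^{-1/11})\quad(q=4).\tag{21}$$
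Indeed, $D(\bar h)=0$ implies $|a|\le C\Lambda(\bar h)$, and $\min_h\Lambda(h)\asymp n^{-1/11}$ when $q=4$.

### A.5 Proof of Theorem 3

Let $\mathcal L_m$ be the linear map that takes an array indexed by $(m',h)$ to its extrapolated $(k,j)$ coefficient. It has three elementary properties, valid in any Banach space.

- (a) An array with entries of norm at most $\delta$ has an image of norm at most $Cm^kh_*^{-j}\delta$.
- (b) The image of $\sum_{l\le J}m'^{-l}u_l(h)$ depends only on $u_k$, and not on $m$.
- (c) If $h^{3k+3}u_k(h)$ is smooth at zero, that image equals the coefficient of $h^j$ in $u_k$, up to $O(h_*^{J-j-3k-2})$.

Put $m_0=\lceil h_*^{-31}\rceil$ and $\delta_n=h_*^{J-j_+-31k-62}$. The hypotheses imply $\delta_n=o(n^{-1/2})$.

*Step 1: an expansion under an arbitrary distribution.* Let $P'$ be any distribution with moments of all orders, possibly discrete. Suppose that its population criteria $S'$ at bandwidth $h$ are within $\delta_0/2$ of $(S_{1,0},S_{2,0})$ in $C^2$. Consider samples of size $m\ge h^{-30}$ from $P'$, with all centring done under $P'$.

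A derivative of $\kappa_h$ of order $l$ in $\theta$ is at most $h^{-l-1}$ times a polynomial. Hence $\|\partial^l\Delta_i\|_p\le Cm^{-1/2}h^{-l-1}$. The chain rule, together with the Sobolev argument of Lemma 3 on cubes of side $h^2$, gives
$$\sup|\partial^l\hat S|\prec h^{-2l},\qquad\sup|\partial^l(\hat S-S')|\prec m^{-1/2}h^{-2l-1},\qquad\|\partial^l\mathcal R_N\|_p\le Ch^{-2l}(mh^2)^{-(N+1)/2}.$$
Here $\prec$ refers to powers of $m$.

Since $h^{-1}\le m^{1/30}$, these bounds and Lemma 4 give (13) with $\tau=m^{-1/4}$ and $\delta=m^{-1/8}$. Indeed, the score at the population minimizer is $O_\prec(m^{-2/5})$, the error in the Jacobian is $O_\prec(m^{-1/3})$, and $(l+1)/15<(l-1)/4$ for $l\ge2$.

Steps 1–3 of Appendix A.3 use only (13), the Taylor remainder bound and polynomial moment bounds. They therefore give numbers $c_l(h;P')$ such that
$$\Big|E_{P'}\Pi(\hat\theta_m(h))-\sum_{l\le J}m^{-l}c_l(h;P')\Big|\le C(mh^{30})^{-J-1}.\tag{22}$$
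For given $J$, only finitely many $L^p$ bounds are used. So $C$ depends on $P'$ only through a bound on one sufficiently high moment.

*Step 2: reduction to $m=m_0$.* Let $P'$ be the empirical distribution. Its version of $\eta_h(X_i,\theta)$ is $\hat\eta_i+n^{-1}(\kappa_h(Z_i,Z_i)-\hat\eta_i)$. Its criteria thus differ from $\hat S$ by $O_\prec(n^{-1}h^{-5})$ in $C^2$.

By (9), there is an overwhelming event on which (22) holds at all $J+1$ bandwidths with a nonrandom constant. On that event, properties (a) and (b) give, for all $m\ge m_0$,
$$|\mathcal L_mM^*-\mathcal L_{m_0}M^*|\le Ch_*^{-j}m_0^k(m_0h_*^{30})^{-J-1}\le C\delta_n.$$
Off the event, both terms are bounded by a power of $n$, because $m\le n$. It therefore suffices to treat $m=m_0$.

*Step 3: linearization.* Put $M_1(z;m',h)=E[\Pi(\hat\theta_{m'}(h))|Z_1=z]$ and $M(m',h)=EM_1(Z;m',h)$. The bootstrap moment $M^*(m',h)$ is a V-statistic of degree $m'$ with a bounded symmetric kernel. A resample repeats an index with probability at most $m'^2/n$. Hence $M^*$ differs from the corresponding U-statistic by $O(m'^2/n)$.

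Let $\sigma_r^2$ be the variance of the $r$th Hoeffding component of the kernel. The components of order at least two of the U-statistic have total variance
$$\sum_{r\ge2}\binom{m'}r^2\binom nr^{-1}\sigma_r^2\le\Big(\frac{m'}n\Big)^2\sum_{r\ge1}\binom{m'}r\sigma_r^2\le C\Big(\frac{m'}n\Big)^2.$$
Consequently,
$$M^*=M+\frac1n\sum_im'\{M_1(Z_i)-M\}+O_{L^2}(m'^2/n).\tag{23}$$

Apply $\mathcal L_{m_0}$ to (23). By (a), the remainder contributes $O(h_*^{-j-31(k+2)}/n)=o(n^{-1/2})$. By (3) and (a)–(c), $\mathcal L_{m_0}M=c_{kj}+O(\delta_n)$.

Since $c_0(z,h)$ does not depend on $z$, (3) also gives
$$m'\{M_1(z)-M\}=\sum_{l=0}^Jm'^{-l}\{c_{l+1}(z,h)-Ec_{l+1}(Z,h)\}+O_{L^2}\big(m'(m'h^3)^{-J-2}\big).$$
The function $h^{3k+3}c_{k+1}(\cdot,h)$ is smooth. Hence the image of this array under $\mathcal L_{m_0}$ is a centred function within $O(\delta_n)$ of $c_{k+1,j}(\cdot)-c_{k+1,j}$ in $L^2(P)$. Averaging over the sample completes the proof. ∎

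### A.6 Proof of Theorem 4

*Part 1.* For $k\le5$ and $j\le12$ we have $\gamma(j_++31k+62)\le229/500$, so Theorem 3 applies. The limit of $\hat\mu_{00}$ is $\theta_0$, and by (17) the limit of $\hat M_{10}$ is $\Sigma_0$. Near these limits, each $\hat R_{kj}$ is a Lipschitz function of the estimated coefficients. Thus $\Xi=\max_{\mathcal I}|\hat R_{kj}-R_{kj}|$ satisfies
$$\|\min(\Xi,1)\|_2\le Cn^{-1/2}.$$

On $\mathcal H_n$ we have $h\le n^{-1/8}$ and $nh^{5/2}\ge n^{1/6}$. By (18), every monomial of $\bar R$ with index outside $\mathcal I$ is $O(n^{-5/8}e_n(h))$. Let $\hat D(h)$ be $h^{-1}$ times the derivative of the objective in (5). Then
$$|\hat D-D|\le C(\Xi+n^{-5/8})\Lambda+2\Xi,\qquad|h(\hat D-D)'|\le C(\Xi+n^{-5/8})\Lambda.$$
The term $2\Xi$ comes from the monomial $h^2$, which contributes only a constant to $\hat D-D$.

Suppose that $\Xi$ is below a small constant. Then $h\hat D'\ge c\Lambda$, and $\hat D$ has the same signs as $D$ at the endpoints. So $\hat h_n$ is the unique zero of $\hat D$. Since $\Lambda(h)\asymp\Lambda(\bar h)$ for $|\log(h/\bar h)|\le1$,
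$$\operatorname{err}(\hat h_n,\bar h)\le\frac{C|\hat D(\bar h)|}{\Lambda(\bar h)}\le C\min(\Xi,1)\Big(1+\frac1{\Lambda(\bar h)}\Big)+Cn^{-5/8}.$$
For larger $\Xi$, the final bound holds trivially after enlarging $C$. Part 1 now follows from (20) and (21).

*Part 2.* Cover $\mathcal H_n$ by $O(\log n)$ dyadic intervals. By Lemma 3, the bounds below hold simultaneously for all $h\in\mathcal H_n$ on an overwhelming event, up to factors $n^\epsilon$. On that event $\hat\vartheta(h)$ is smooth in $h$, by Lemma 4 and the implicit function theorem. Moreover,
$$|\hat\vartheta(h)-\vartheta_0|\lesssim h^2+n^{-1/2},\qquad\sqrt n\,|\hat\theta_n(h)-\theta_0|\lesssim1.\tag{24}$$

Put $\pi=h^q+n^{-1}h^{-3/2}$. Then $n\pi^2\asymp e_n(h)$ and $h^2n^{-1/2}\le\pi$. Since $\ell$ is even in $h$, the function $h\partial_h\nabla\ell$ is $h^2$ times a centred tame function. Thus (8) gives $|h\partial_h(\hat\Psi-\Psi_h)|\lesssim\pi$, uniformly on $\mathcal B$.

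Smoothness, evenness and Appendix A.2 give
$$h\partial_h\Psi_{1,h}=O(h^2),\qquad h\partial_h\Psi_{2,h}(\vartheta)=O(h^q+h^2|\vartheta-\vartheta_0|).$$
By (9), (11) and (24), $|\partial_t\hat\Psi_2(\hat\vartheta)|\lesssim h^2+n^{-1/2}$. Differentiating the two first-order conditions in turn yields
$$|h\partial_h\hat t_n|\lesssim h^2+\pi,\qquad|h\partial_h\hat\theta_n|\lesssim\pi+(h^2+n^{-1/2})(h^2+\pi)\lesssim\pi.$$

Write $\mathcal E=\operatorname{err}(\hat h_n,h_{n,opt})$ and $e_n=e_n(h_{n,opt})$. By the last bound and (24), the scaled losses at $\hat h_n$ and $h_{n,opt}$ differ by at most
$$n^\epsilon\big(\sqrt{e_n}\,\mathcal E+1\{\mathcal E=1\}\big)$$
on an overwhelming event. Elsewhere they differ by at most $Cn$. By part 1, the expected difference is $O(n^\epsilon(r_n\sqrt{e_n}+r_n^2))$. Finally, $r_n\le n^{-9/22}$ and $e_n\ge n^{-5/11}$, so $r_n\le n^{-2/11}\sqrt{e_n}$. This gives both assertions. ∎

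### A.7 Proof of Proposition 1

Begin with a fact that holds for least squares in any design. By (7), $\nabla\ell$ is affine in $y$. Hence
$$\psi_h(z)=\varepsilon\,\alpha_h(x)+\beta_h(x).\tag{25}$$
The functions $\alpha_h$ and $\beta_h$ are tame and even in $h$. Like $\vartheta_h$ and $\mathcal J_h$, they depend on $P$ only through $G_0$ and the law of $X$.

At $h=0$ and $t=\theta_0$, substitution (6) shows that, up to a term free of $z$,
$$\ell_2(z)=\tfrac12w(x)(y-g_0(x,\theta))^2+A(x,\theta)\,\partial\Gamma(\eta_0(x,\theta))[(1,y)].$$
Here $A(x,\theta)=\int w(x')(g_0(x,\theta)-y')f_Z(z')\,d\mu$, with $x_0'=x_0+(v-v')^\top\theta$. By (1), $A(x,\theta_0)=0$. The gradient $\nabla A(x,\theta_0)$ vanishes for $u\notin\mathcal U$ and is affine in $v$ for given $u$. Since $\nabla\ell_2$ is centred,
$$\psi_0=H^{-1}\varepsilon\,\{w\nabla g_0-\nabla A/f_0\}.\tag{26}$$
Thus $\beta_0=0$ and $\beta_h=O(h^2)$, so that
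$$\Sigma_h=E[\varepsilon^2\alpha_h(X)^{\otimes2}]+O(h^4).\tag{27}$$

Now consider the design of Section 4. Assumptions 1–4 and condition (2) are immediate. Each limiting criterion exceeds its value at zero by $\frac12E[\omega(U)(g_0(X,\theta)-U)^2]$. For $\theta\ne0$ this is positive, because a function of $(1+\theta)U+\theta T$ cannot equal $U$ almost surely on $\{1<U<2\}$.

Wherever $\Gamma$ is the ratio, normal regression gives
$$g_h(x,\theta)=\frac{(1+\theta)(u+\theta v)}{(1+\theta)^2+\theta^2+h^2}.$$
For small $h$, at $\theta=0$ and $U\in[1,2]$,
$$g_h-U=-\frac{h^2U}{1+h^2},\qquad\nabla g_h=\frac T{1+h^2}+\frac{2h^2U}{(1+h^2)^2}.\tag{28}$$
Both limiting Hessians therefore equal $E\omega(U)$, which completes Assumption 5. Both components of $\Psi_h(0)$ equal $-2h^4E[U^2\omega(U)]/(1+h^2)^3$. Hence $\vartheta_h=O(h^4)$, and $B$ is as stated.

The two criteria coincide at $t=0$. Thus $\psi_h=-\chi(h)\nabla\ell+O(h^4)$, where $\ell$ is evaluated at $\vartheta=0$ and $\chi(h)$ is the sum of the second row of $\mathcal J_h^{-1}$. The function $\chi$ is smooth, even and free of $\sigma$, with $\chi(0)=1/E\omega(U)$.

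By (7), the coefficient of $y$ in $\nabla\ell$ is
$$-\omega(u)\nabla g_h+v\,\partial_uN_h(u,0)+\partial_\theta N_h(u,0),$$
where
$$N_h(u,\theta)=E\Big[\omega(U)(g_h-U)\,\partial_{\eta_2}\Gamma(\eta_h)\,\frac1hK\Big(\frac{U+\theta V-u}h\Big)\Big].$$
By (28), $N_h(u,0)=-h^2u\omega(u)+O(h^4)$, and this expansion may be differentiated in $u$. The coefficient of $y$ is therefore affine in $T$ given $U$, with slope
$$-\omega(U)-h^2U\omega'(U)+O(h^4).$$

Its intercept is $O(h^2)$. To see this, note that $g_0(X,0)-U$ vanishes on the support of $\omega(U)$. Hence, on $\mathcal U$, $\partial_\theta N_0(u,0)=\omega(u)E[\nabla g_0|U=u]=0$, and this derivative also vanishes off $\mathcal U$. By (27),
$$\Sigma_h=\chi(h)^2E\big[\sigma^2(U)\{\omega^2(U)+2h^2U\omega(U)\omega'(U)\}\big]+O(h^4).$$
This gives $\Sigma_0>0$ and the formula for $a$. Also $\Omega>0$, because $K'$ and $(K*K)'$ are linearly independent and $\bar\rho>0$ on $(1,2)$.

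Since $\log\omega\to-\infty$ at both ends of $(1,2)$, the function $u\omega'(u)/\omega(u)$ is unbounded above and below. Making $\sigma^2$ large near a suitable point therefore produces variance functions $\sigma_-^2$ and $\sigma_+^2$ with $a<0$ and $a>0$. Along the path
$$\sigma_s^2=(1-s)\sigma_-^2+s\sigma_+^2,\qquad0\le s\le1,\tag{29}$$
the constant $a$ is a ratio of affine functions of $s$ with a positive denominator. It has a simple zero $s_0\in(0,1)$.

Finally, take $w_2=\omega(U)\omega(T)$. Condition (2) fails, while Assumption 5 and $\Omega>0$ follow as before. By (28),
$$\Psi_{2,h}(0)=-h^2E[U\omega(U)]E[T\omega(T)]+O(h^4),$$
so $B\ne0$. By (26), $\Sigma_0>0$, because $T\omega(T)$ is not affine in $T$. ∎

### A.8 Proof of Theorem 5

For part 2, use the family (29), which is regular. In both parts the conditional law of $Y$ is normal, with a log-variance that is uniformly Lipschitz in $s$. The Kullback–Leibler divergence between $P_s^n$ and $P_{s'}^n$ is therefore at most $Cn(s-s')^2$.

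Suppose that $\operatorname{err}(h_{n,opt}(P_s),h_{n,opt}(P_{s'}))\ge c$. Divide $[s,s']$ into $N=\lceil\sqrt n|s-s'|\rceil$ equal intervals. By the triangle inequality, the optimal bandwidths at the two ends of some interval are at distance at least $c/N$. The two corresponding product measures have bounded divergence.

Any two probability measures satisfy $\int\min(dP,dP')\ge\frac12\exp(-\mathrm{KL}(P,P'))$ (Tsybakov, 2009, Lemma 2.6). A second use of the triangle inequality shows that every selector has expected error at least $c'/N$ under one of these two distributions. It remains to find suitable $s$ and $s'$.

*Part 1.* By (25), (27) and the formula for $\Omega$, the quantities $B$, $H$ and $a$ do not depend on $s$, while $\Sigma_0\propto s^2$ and $\Omega\propto s^4$. Hence $b\propto s^{-2}$ and $\nu\propto s^2$. By Corollary 1, the ratio $h_{n,opt}(P_2)/h_{n,opt}(P_1)$ tends to $2^{4/7}$, $2^{2/5}$, $2^{1/3}$ or $2^{4/11}$. The preceding argument applies with $N=\lceil\sqrt n\rceil$.

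*Part 2.* Let $\dot a\ne0$ be the derivative of $a$ at $s_0$, and take $s=s_0+jn^{-1/11}$ with $j\in\{0,1\}$. The constants $b$ and $\nu$ are continuous in $s$, by the formulas in Appendix A.7 and the definition of $\Omega$. The bounds (19) and (20) are uniform in $s$. Hence $n^{2/11}h_{n,opt}(P_s)$ tends to the unique positive root $x$ of
$$2j\dot a+8b(P_{s_0})x^6-3\nu(P_{s_0})x^{-5}=0.$$
The roots for $j=0$ and $j=1$ differ. The preceding argument applies with $N=\lceil n^{1/2-1/11}\rceil=\lceil n^{9/22}\rceil$. ∎
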